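# Online Budgeted Repeated Matching with Competitive Ratio Below Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online budgeted repeated matching, jobs arrive in batches, every batch must be matched irrevocably to servers, and the total weight placed on a server may never exceed its capacity. A job's weight may depend on the server, and the goal is to maximize the weight assigned. Jalal, Vaze and Bhaskar gave a randomized 6-competitive algorithm, and a deterministic 3-competitive algorithm for weights of at most half the capacity. For arbitrary weights and batches, we give a randomized 2.96-competitive algorithm. This also improves the ratio 4 known for one job per time step. The algorithm sets its parameters by a fixed-point theorem and is not claimed to run in polynomial time. For weights of at most half the capacity, we give a randomized polynomial-time 2.72-competitive algorithm, and show that 3 is optimal for deterministic algorithms. Both guarantees hold against an oblivious adversary, and even against the fractional optimum.

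## I. Introduction

We study the online budgeted repeated matching (OBRM) problem of Jalal, Vaze and Bhaskar [1]. Server $i$ has a hard capacity $C_i$. Each time step reveals a batch of jobs together with their weights on the servers, and the algorithm must immediately match some of these jobs to distinct servers. An assigned job earns its weight and permanently uses up the same amount of capacity. A job that does not fit cannot be assigned, even in part.

The model covers adwords with several slots per impression and indivisible payments, as well as problems in caching, scheduling and crowdsourcing [1]. As in [1], an algorithm is called $c$-competitive if, on every input, its expected weight is at least $1/c$ times the offline optimum.

The difficulty is that a very small job can block a very large one. A server must therefore sometimes refuse jobs that fit. The randomized algorithms of [1] and [2] first route each job to a server deterministically, and then let that server's coin decide whether to admit it. A refused job is lost, even if another server would have taken it. We call such algorithms *route-then-admit*. None of them is better than 3-competitive (Example III.2). To go below 3, we let refused jobs move on to other servers, and we control the dependence that this creates among the servers.

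### A. Contributions

Both algorithmic results assume an oblivious adversary, and both hold against the fractional optimum defined in Section II.

- For unrestricted edge weights and arbitrary batches, we give a randomized **2.96-competitive** algorithm (Theorem III.6). It obtains more than $0.3379$ of the optimum. To our knowledge, the best published guarantees are $1/6$ for OBRM [1] and $1/4$ for one job per time step [2]. The result concerns the competitive ratio only: the algorithm solves a fixed-point problem at each step, and we do not bound its running time.
- When every edge weighs at most half the capacity of its server, we give a **$125/46$-competitive** algorithm, where $125/46<2.72$ (Theorem III.2). It computes one maximum-weight matching per step, and its only randomness is one choice among three colours. The ratio 3 of [1] is the best possible for deterministic algorithms in this setting (Example III.1).

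### B. Related Work and Comparison

With one server, OBRM reduces to the online unit-density knapsack problem, with a choice among the jobs of each batch. For one job per step, the optimal randomized ratio is 2 [3], [4]. In the algorithm of Han, Kawase and Makino [3], a coin decides whether to pack greedily or to wait for the first item that greedy packing cannot fit.

The closest work after [1] is that of Ma, Simchi-Levi and Zhao [2], who allow many servers with server-dependent weights and one job per step. They obtain ratio $14/3$ with threshold policies and ratio 4 with general policies. They also prove that no algorithm guarantees more than $0.461$ of the optimum. Yang, Li, Wierman and Ren [5] give deterministic algorithms for the same model, parameterized by the largest weight-to-capacity ratio. When that ratio is $1/2$, Example III.1 shows that no deterministic algorithm improves on 3. For identical servers that can all take every job, tight bounds are known up to lower-order terms [6].

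When weights are vanishingly small, the optimal ratio for adwords is $e/(e-1)$ [7], and the primal-dual method extends to several slots [8]. For large weights, ratios below 2 are known if the last job of a server may be truncated [9], [10]. These results do not carry over to hard capacities, as the impossibility result of [2] shows.

We use several known ideas.

- The discount factors in our first algorithm follow [7], [8].
- The two server roles in our second algorithm come from the two branches of [3].
- The random offers of the waiting servers, and their analysis by deleting one server, come from Ranking [11], [12] and its primal-dual analysis [13].
- Batches are matched by deferred acceptance [14], whose monotonicity properties are classical [15].
- Disabling edges with probabilities tuned to the algorithm's own distribution is a form of attenuation, as used in stochastic matching [16].
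- One step in the Appendix is a comparison inequality of the type used by Bentkus [17].

The deletion argument is known to break down for a server that takes many jobs, because its own random choice changes the competition that it later faces [18], [19]. Our two new ingredients address this. First, we balance the overflows of one role against the jobs taken by the other role, in expectation and edge by edge. Second, we raise the offers on the edges that are served worst. This reduces the remaining dependence to a tail bound for independent coins.

## II. Problem Definition

The servers $i\in I$ and their capacities $C_i>0$ are known in advance. At step $t=1,\dots,T$, a finite set $J(t)$ of jobs is revealed, together with a set $E(t)\subseteq I\times J(t)$ of edges. Edge $e=(i,j)$ has weight $w_e$. We discard edges of weight zero, edges with $w_e>C_i$, and jobs with no remaining edge. Thus $0<w_e\le C_i$ throughout. We write $\delta(i)$ and $\delta(j)$ for the edges at server $i$ and at job $j$, and $a^+=\max(a,0)$.

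At step $t$, without knowing the later input or $T$, the algorithm selects a matching $M(t)\subseteq E(t)$. The allocation $A=\bigcup_t M(t)$ is *feasible* if its weight at every server $i$ is at most $C_i$. Its total weight is $W(A)$. The input is fixed before the algorithm makes any random choice.

A *fractional allocation* is a vector $x\ge0$ such that, for all $j$, $i$ and $t$,

$$
\sum_{e\in\delta(j)}x_e\le1,\qquad
\sum_{e\in\delta(i)\cap E(t)}x_e\le1,\qquad
\sum_{e\in\delta(i)}w_ex_e\le C_i. \tag{1}
$$

Let $\mathrm{OPT}$ be the maximum of $\sum_e w_ex_e$ subject to (1). It is at least the weight of every feasible allocation. Our algorithms are compared with $\mathrm{OPT}$. The impossibility results in Examples III.1 and III.2 use only the integral optimum.

## III. Algorithms

Two examples show why 3 is a barrier for the earlier approaches. Both use two servers of capacity 1 and begin in the same way. Step 1 brings a job of weight $\epsilon^2$ adjacent only to server 1. Step 2 brings a job of weight $\epsilon$ adjacent only to server 2.

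**Example III.1.** *No deterministic algorithm is better than 3-competitive, even if $w_e\le C_i/2$ for all edges.* The input may stop at any time, so for small $\epsilon$ an algorithm with bounded ratio must accept both initial jobs. Step 3 brings a job of weight $1/2$ adjacent to both servers, which must also be accepted, say by server $i$. Steps 4 and 5 each bring a job of weight $1/2$ adjacent only to $i$. Neither fits. The algorithm obtains $1/2+O(\epsilon)$, while the optimum is at least $3/2$.

**Example III.2.** *With unrestricted weights, no route-then-admit algorithm is better than 3-competitive.* Suppose that such an algorithm always obtains a fraction $\lambda$ of the optimum in expectation. Then it accepts each initial job with probability at least $\lambda-\epsilon$. Step 3 brings a job of weight 1 adjacent to both servers. Let $i$ be the server to which it is routed, or either server if it is not routed. Step 4 brings a job of weight 1 adjacent only to $i$. The optimum is 2, while the algorithm obtains at most $1-\lambda+O(\epsilon)$ in expectation. Hence $\lambda\le1/3$.

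### A. Randomized Algorithm for Restricted Edge Weights

In this subsection, $w_e\le C_i/2$ for every edge $e=(i,j)$. The algorithm maintains three allocations, indexed by colours, and follows one of them chosen at random. Every routed job enters at least two of the three. Server $i$ has a discount factor $\nu_i$, and it is *active* while $\nu_i>0$.

> **Algorithm 1: ThreeColourBalance**
>
> Choose $\chi\in\{1,2,3\}$ uniformly. For every server, set $\nu_i=46/125$ and $a_i=b_i=0$.
>
> At step $t$, find a matching $N(t)$ between the active servers and $J(t)$ that maximizes $\sum_{e=(i,j)\in N(t)}\nu_iw_e$. For each $e=(i,j)\in N(t)$, put $v=w_e/C_i$ and do the following.
>
> 1. If $a_i+v\le1/2$, add $v$ to $a_i$ and set $X_e=\{1,3\}$.
> 2. Otherwise, if $b_i+v\le1/2$, add $v$ to $b_i$ and set $X_e=\{2,3\}$.
> 3. Otherwise, call $e$ *critical*. Set $X_e=\{1,2,3\}$ if $a_i+b_i+v\le1$, and $X_e=\{1,2\}$ if not.
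> 4. Put $e$ in $M(t)$ if $\chi\in X_e$. In either case, set $\nu_i\leftarrow(1+v)\nu_i-v|X_e|/3$.

The matchings $N(t)$ and the values $\nu_i,a_i,b_i,X_e$ do not depend on $\chi$. Each $\nu_i$ is nonincreasing, since $\nu_i<2/3\le|X_e|/3$.

**Lemma III.1.** *If $w_e\le C_i/2$ for all edges, a server becomes inactive after receiving a critical edge, and the allocation is feasible.*

*Proof.* Before a critical edge, the loads of server $i$ in the three colours are $a_iC_i$, $b_iC_i$ and $(a_i+b_i)C_i$, with $a_i,b_i\le1/2$. A critical edge has $v\le1/2$, so it fits in every colour of $X_e$. It therefore suffices to prove the first assertion.

Each noncritical edge multiplies $2/3-\nu_i$ by $1+v$. Just before the critical edge, we thus have

$$
\nu_i=\frac23-\frac{112}{375}\,\Pi,\qquad\text{where }\ \Pi\ge(1+a_i)(1+b_i).
$$

Suppose that $a_i+b_i+v>1$. Since $1+s\ge(9/4)^s$ on $[0,1/2]$, we get $\Pi(1+v)\ge9/4$. The new value of $\nu_i$ is at most $\frac23-\frac{112}{375}\cdot\frac94<0$.

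Now suppose that $a_i+b_i+v\le1$. The new value is $\frac{2-v}{3}-\frac{112}{375}\Pi(1+v)$, so we must show that

$$
\frac{2-v}{(1+v)\Pi}\le\frac{112}{125}. \tag{2}
$$

Let $m=\min(a_i,b_i)$. Criticality gives $v>1/2-m$, and in particular $b_i>0$. The first edge counted in $b_i$ failed the test in line 1, so $a_i+b_i>1/2$.

- If $m\le1/4$, then $\Pi\ge(1+m)(3/2-m)$. The left side of (2) is at most $\frac{2(3+2m)}{(3-2m)^2(1+m)}$. This function increases on $[0,1/4]$ and equals $112/125$ at $1/4$.
- If $m\ge1/4$, the left side of (2) is at most $\frac{3+2m}{(3-2m)(1+m)^2}$. The logarithmic derivative $\frac{12}{9-4m^2}-\frac{2}{1+m}$ is increasing, so the maximum on $[1/4,1/2]$ is at an endpoint. The endpoint values are $112/125$ and $8/9<112/125$. ∎

**Theorem III.2.** *If $w_e\le C_i/2$ for every edge, then on every fixed input ThreeColourBalance satisfies $\mathbb E[W(A)]\ge\frac{46}{125}\mathrm{OPT}$.*

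*Proof.* Let $\nu_i(t)$ be the discount factor at the start of step $t$, and let $\nu_i^*$ be its final value. By the update rule, an edge $e=(i,j)\in N(t)$ contributes expected weight

$$
\frac{|X_e|}{3}\,w_e=\nu_i(t)w_e+C_i\bigl(\nu_i(t)-\nu_i(t+1)\bigr).
$$

Summing over the routed edges gives

$$
\mathbb E[W(A)]=\sum_t\sum_{e=(i,j)\in N(t)}\nu_i(t)w_e+\sum_iC_i\Bigl(\frac{46}{125}-\nu_i^*\Bigr). \tag{3}
$$

Let $x$ satisfy (1). Its restriction to $E(t)$ is a convex combination of matchings, and $N(t)$ is a maximum-weight matching for the values $\nu_i(t)^+w_e$. Since $\nu_i(t)^+\ge\nu_i^*$, the first term of (3) is at least $\sum_{e=(i,j)}x_ew_e\nu_i^*$. Since $\nu_i^*\le46/125$, the capacity constraints show that the second term is at least $\sum_{e=(i,j)}x_ew_e(46/125-\nu_i^*)$. Adding the two bounds proves the theorem. ∎

### B. Randomized Algorithm for Unrestricted Edge Weights

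We first describe the procedure that matches one batch, and then the online algorithm that calls it.

#### 1) Propose

The input consists of a set $E'$ of enabled edges, an *offer* $s_e\ge0$ for each edge, and a *room* $\rho_i\ge0$ for each server. Jobs prefer higher offers, while servers prefer heavier edges. All ties are broken by a fixed order of the edges.

Given a set $Q$ of proposed edges, an edge $e=(i,j)\in Q$ is *held* if it is the heaviest edge of $Q$ at $i$ and $w_e\le\rho_i$. Every other edge of $Q$ is *refused*. In particular, a server whose heaviest proposal does not fit holds nothing.

> **Algorithm 2: Propose$(E',s,\rho)$**
>
> Start with $Q=\emptyset$. While some job has no held edge and has an edge in $E'\setminus Q$, add to $Q$ its edge in $E'\setminus Q$ with the highest offer. Return:
>
> - the set $M$ of held edges;
> - for each server $i$, the largest weight $h_i$ of an edge of $Q$ at $i$, or $0$ if there is none;
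> - for each job $j$, the offer $p_j$ on its held edge, or $0$ if there is none.

We call $p_j$ the *price* of job $j$.

**Lemma III.3.**

*(a) The set $M$ is a matching. If $e=(i,j)\in E'$ and $s_e>p_j$, then $e\in Q\setminus M$, and hence $h_i\ge w_e$.*

*(b) Consider two executions with the same $E'$ and $s$, and with rooms $\rho$ and $\rho'\le\rho$. Then $Q\subseteq Q'$, $h\le h'$ and $p\ge p'$. In particular, the output does not depend on the order in which jobs propose.*

*Proof.* A refused edge stays refused when $Q$ grows or rooms shrink. Each job proposes in decreasing order of offers, and only when all its earlier proposals are refused. This proves (a).

For (b), suppose that $e=(i,j)$ is the first edge added to $Q$ that is not in the final set $Q'$. When $e$ was added, every edge that $j$ prefers to $e$ had been refused, and all proposals made so far belonged to $Q'$. These preferred edges are therefore also refused at the end of the second execution. Since $e\notin Q'$, job $j$ has made no other proposal there. The second execution could then not have stopped, a contradiction.

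Thus $Q\subseteq Q'$, which gives $h\le h'$. By (a), every enabled edge at $j$ with offer above $p_j$ is refused in the first execution, and so also in the second. Hence $p_j'\le p_j$. ∎

#### 2) FillOrReserve

Let $q$ be the root of $q+\ln(1+q)=1$, so that $0.5571<q<0.5572$. Define

$$
\gamma=\frac{q}{1+q},\qquad \eta=10^{-4},\qquad
\Gamma=\frac{\gamma\,(7+q)}{8(1+\eta)}>0.3379>\frac1{2.96}.
$$

These constants satisfy

$$
(1-\gamma)q=\gamma,\qquad \int_0^\gamma\frac{dz}{1-z}=1-q. \tag{4}
$$

At the start, each server independently draws one of two roles.

- With probability $q$, it is a *filler*, which takes jobs until it first overflows. A filler also draws $\zeta_i$ uniformly from $[1,1+\eta]$. This factor serves only to break ties continuously.
- Otherwise, it is a *reserve*, which takes at most one job. A reserve has a level $z_i\in[0,\gamma]$. The probability of being a reserve with level in $dz$ is $dz/(1-z)$.

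By (4), these probabilities add up to 1. Let $\xi_i$ be the indicator that $i$ is a filler.

Each edge has two deterministic parameters, chosen in Lemma III.5 below. The *priorities* $y_e\ge0$ satisfy $\sum_{e\in\delta(j)}y_e=1$ for every job $j$. The *switch* $\tau_e\in[0,2]$ determines how often each role may use the edge. Put

$$
\sigma_e=\bigl(\gamma+(1-\gamma)y_e\bigr)w_e=(1-\gamma)(q+y_e)w_e. \tag{5}
$$

> **Algorithm 3: FillOrReserve**
>
> Draw the roles, and set $V_i(0)=0$ for every server. At step $t$, do the following.
>
> 1. Choose $(y_e,\tau_e)_{e\in E(t)}$ as in Lemma III.5.
> 2. For each $e=(i,j)\in E(t)$, draw an independent uniform $U_e\in(0,1)$.
>    - If $i$ is a filler, enable $e$ when $U_e\le2-\tau_e$, with offer $s_e=\zeta_i\sigma_e$.
>    - If $i$ is a reserve, enable $e$ when $U_e\le\tau_e$, with offer $s_e=z_iw_e$.
> 3. Give each filler the room $(C_i-V_i(t-1))^+$. Give each reserve the room $C_i$ if $V_i(t-1)=0$, and $0$ otherwise.
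> 4. Run Propose on the enabled edges, obtaining $M(t)$, the values $h_i(t)$ and the prices $p_j$.
> 5. Set $V_i(t)=V_i(t-1)+h_i(t)$.

If $\tau_e\le1$, a filler always enables $e$. If $\tau_e\ge1$, a reserve always enables $e$.

**Lemma III.4.** *The allocation is feasible for every choice of priorities and switches.*

*Proof.* Each $M(t)$ is a matching by Lemma III.3. While $V_i(t)\le C_i$, the load of a filler equals $V_i(t)$. The filler receives nothing in the step in which $V_i$ first exceeds $C_i$, or in any later step. A reserve receives one job, of weight at most $C_i$, in the first step in which it gets a proposal, and receives nothing afterwards. ∎

**Definition III.1.** A filler $i$ is *closed* at time $t$ if $V_i(t)>C_i$. Its heaviest proposal in the first such step is the edge that *closes* it. An edge $e=(i,j)\in E(t)$ is *covered* if $i$ is a filler and either $i$ is closed at time $t$ or $h_i(t)\ge w_e$.

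For $e=(i,j)\in E(t)$, define

$$
\begin{aligned}
D_e&=(1-\gamma)\,\mathbb P[e\text{ closes }i],\\
R_e&=\mathbb E\bigl[(1-z_i)\,\mathbf 1\{i\text{ is a reserve and }e\in M(t)\}\bigr],\\
K_e&=(1-\gamma)\,\mathbb P[e\text{ is covered}].
\end{aligned}
$$

These expectations are over all random choices since the start of the algorithm. They are not conditioned on the outcomes in the actual run. They therefore depend only on the input and the parameters up to step $t$.

**Lemma III.5.** *For any parameters of the earlier steps, there are parameters for step $t$ such that:*

*(i) $D_e=R_e$ for every $e\in E(t)$;*

*(ii) for every $j\in J(t)$, each edge $e\in\delta(j)$ with $y_e>0$ maximizes $w_e(\Gamma-K_e)$ over $\delta(j)$.*

*Proof.* The parameters $(y,\tau)$ of step $t$ range over a compact convex set $\mathcal S$, which is a product of simplices and intervals.

We first show that $D$, $R$ and $K$ are continuous on $\mathcal S$. Fix $(y,\tau)$. Almost surely, no $U_e$ equals $\tau_e$ or $2-\tau_e$. Almost surely, no two offers to the same job are equal either, since they come from different servers and have independent atomless distributions. For every such outcome, the enabled set and the preference orders of the jobs are constant in a neighbourhood of $(y,\tau)$. So are $Q$, $M(t)$ and $h(t)$. Continuity follows by bounded convergence.

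Now map $(y,\tau)$ to the Euclidean projection onto $\mathcal S$ of

$$
\bigl(y_e+w_e(\Gamma-K_e),\ \ \tau_e+D_e-R_e\bigr)_{e\in E(t)}.
$$

By Brouwer's theorem, this continuous map of $\mathcal S$ into itself has a fixed point. At a fixed point, the priorities of each job maximize the linear function with coefficients $w_e(\Gamma-K_e)$ over its simplex. This is (ii). For (i), there are three cases.

- If $0<\tau_e<2$, then $D_e=R_e$.
- If $\tau_e=0$, then $D_e\le R_e$. Also $R_e=0$, because a reserve never enables $e$.
- If $\tau_e=2$, then $D_e\ge R_e$. Also $D_e=0$, because a filler never enables $e$.

Since $D_e,R_e\ge0$, equality holds in all three cases. ∎

The algorithm selects such parameters by any fixed rule. They are deterministic functions of the input seen so far, so the algorithm is online. We treat them as constants from now on.

**Example III.3.** One server of capacity 1 sees a job of weight $\epsilon$, and then a job of weight 1. The first edge cannot close a filler, so (i) forces its switch to be 0. For the second edge, $D_e=\gamma\min(1,2-\tau_e)$ and $R_e=\gamma\min(1,\tau_e)$, so its switch is 1. A filler thus takes the small job, and a reserve takes the large one.

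For the analysis, we split the weight of each assigned edge $e=(i,j)$ between its endpoints. The job receives $\gamma w_e$ if $i$ is a filler, and $z_iw_e$ if $i$ is a reserve. The server receives the rest. Let $u_j\ge0$ be the share of job $j$, which is zero if $j$ is unassigned, and let $\beta_i$ be the total share of server $i$. Then

$$
W(A)=\sum_ju_j+\sum_i\beta_i.
$$

**Theorem III.6.** *On every fixed OBRM input, with arbitrary weights, capacities and batches, FillOrReserve satisfies $\mathbb E[W(A)]\ge\Gamma\cdot\mathrm{OPT}$. In particular, it is 2.96-competitive against an oblivious adversary.*

*Proof.* Let $x$ satisfy (1). Lemma III.9 below, together with $u_j\ge0$ and $\sum_{e\in\delta(j)}x_e\le1$, gives

$$
\mathbb E[u_j]\ge\sum_{e\in\delta(j)}x_ew_e(\Gamma-K_e).
$$

Lemma III.7 gives $\mathbb E[\beta_i]\ge\sum_{e\in\delta(i)}x_ew_eK_e$. Summing over all jobs and servers yields $\mathbb E[W(A)]\ge\Gamma\sum_ex_ew_e$. ∎

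The first lemma shows that what a server earns as a reserve pays, in expectation, for the overflow that it suffers as a filler.

**Lemma III.7.** *For every server $i$ and every $x$ satisfying (1),*

$$
\mathbb E[\beta_i]\ge\sum_{e\in\delta(i)}x_ew_eK_e.
$$

*Proof.* If $i$ is a filler, let $L_i$ be its final load plus the weight of its closing edge, if there is one. If $i$ is a reserve, let $L_i=0$. The reserve role contributes $\sum_{e\in\delta(i)}w_eR_e$ to $\mathbb E[\beta_i]$. By Lemma III.5(i), this equals $\sum_{e\in\delta(i)}w_eD_e$. Hence

$$
\mathbb E[\beta_i]=(1-\gamma)\,\mathbb E[L_i].
$$

It remains to check that, in every outcome,

$$
L_i\ge\sum_{e\in\delta(i)}x_ew_e\,\mathbf 1\{e\text{ is covered}\}.
$$

For a reserve, both sides are zero. For a filler that is eventually closed, $L_i>C_i$, and the capacity constraint in (1) suffices. For a filler that is never closed, $L_i=\sum_th_i(t)$. Its covered edges in step $t$ each weigh at most $h_i(t)$, and their $x$-values sum to at most 1. ∎

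The next lemma applies the deletion argument to a reserve, and transfers the conclusion to the filler through the identity $D=R$.

**Lemma III.8.** *If $e=(i,j)\in E(t)$ and $\tau_e\ge1$, then*

$$
(1-\gamma)\,w_e\,\mathbb P[i\text{ is a closed filler at time }t]\ \ge\ \gamma w_e-\mathbb E[\min(p_j,\gamma w_e)].
$$

*Proof.* Consider a second run with the same parameters and random choices, in which the room of server $i$ is always zero. Mark its quantities with the superscript $-i$. We need three facts.

First, $p_j^{-i}$ is independent of the role and level of $i$. In the second run, every proposal to $i$ is refused at once, so the prices are those obtained by deleting all edges at $i$.

Second, $p_j^{-i}\le p_j$. For both roles, the room of a server $k$ is a nonincreasing function of $V_k$. If $V_k^{-i}\ge V_k$ for all $k$ before a step, then no room in that step is larger in the second run. Lemma III.3(b) shows that the inequalities $V_k^{-i}\ge V_k$ persist, and that no price in that step is larger in the second run. The fact follows by induction on the steps.

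Third, if $i$ is a reserve and $z_iw_e>p_j^{-i}$, then $V_i(t)>0$. Suppose instead that $V_i(t)=0$. Then $i$ receives no proposal up to and including step $t$, so its room is irrelevant and the two runs coincide up to that point. Thus $s_e=z_iw_e>p_j$. The edge $e$ is enabled because $\tau_e\ge1$, so Lemma III.3(a) gives $h_i(t)\ge w_e>0$, a contradiction.

A filler has at most one closing edge, and a reserve with $V_i(t)>0$ has received exactly one job. Summing $D_f=R_f$ over the edges $f\in\delta(i)$ of steps $1,\dots,t$, and using the three facts, we obtain

$$
\begin{aligned}
(1-\gamma)\,\mathbb P[i\text{ is a closed filler at time }t]
&=\mathbb E\bigl[(1-z_i)\mathbf 1\{\xi_i=0,\ V_i(t)>0\}\bigr]\\
&\ge\mathbb E\int_0^\gamma(1-z)\,\mathbf 1\{zw_e>p_j^{-i}\}\,\frac{dz}{1-z}\\
&=\mathbb E\bigl[(\gamma-p_j^{-i}/w_e)^+\bigr]\\
&\ge\mathbb E\bigl[(\gamma-p_j/w_e)^+\bigr].
\end{aligned}
$$

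Multiplying by $w_e$ completes the proof. ∎

For edges with $\tau_e<1$, the price may be correlated with the role of the server. The next proof allows any such correlation. It uses only that the roles of different servers are independent.

**Lemma III.9.** *For every job $j$ and every $e\in\delta(j)$, we have $\mathbb E[u_j]\ge w_e(\Gamma-K_e)$.*

*Proof.* Let $j\in J(t)$. All sums below are over edges $e=(i,j)\in\delta(j)$. Put $\bar w=\sum_ey_ew_e$. By Lemma III.5(ii),

$$
\max_e\,w_e(\Gamma-K_e)=\Gamma\bar w-\sum_ey_ew_eK_e.
$$

It therefore suffices to prove that

$$
\mathbb E[u_j]+\sum_ey_ew_eK_e\ge\Gamma\bar w. \tag{6}
$$

*Step 1: from shares to prices.* An edge assigned to a filler is covered. Hence

$$
K_e=(1-\gamma)\,\mathbb P[\xi_i=1,\ e\in M(t)]+K_e',
$$

where $K_e'=(1-\gamma)\,\mathbb P[e\text{ is covered and }e\notin M(t)]$.

If $j$ is assigned to a filler along $e$, then (5) gives $u_j+(1-\gamma)y_ew_e=\sigma_e\ge p_j/(1+\eta)$. In every other outcome, $u_j=p_j$. Since $K_e'\ge0$, it follows that

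$$
\mathbb E[u_j]+\sum_ey_ew_eK_e\ \ge\ \frac1{1+\eta}\Bigl(\mathbb E[p_j]+\sum_ey_ew_eK_e'\Bigr). \tag{7}
$$

*Step 2: a bound for each edge.* Suppose that $\tau_e\ge1$. If $i$ is a closed filler at time $t$, then $e$ is covered and is not in $M(t)$. Lemma III.8 gives

$$
y_ew_eK_e'\ge\gamma y_ew_e-y_e\,\mathbb E[\min(p_j,\gamma w_e)]. \tag{8}
$$

Suppose that $\tau_e<1$. If $i$ is a filler and $p_j<\sigma_e$, then $e$ is enabled and $s_e>p_j$. By Lemma III.3(a), $e$ is covered and is not in $M(t)$. Put

$$
r_e=\frac{y_e}{q+y_e}=\frac{(1-\gamma)y_ew_e}{\sigma_e}.
$$

Using $\mathbf 1\{p_j<\sigma_e\}\ge1-\min(p_j,\sigma_e)/\sigma_e$ and $(1-\gamma)q=\gamma$, we get

$$
y_ew_eK_e'\ge\gamma y_ew_e-r_e\,\mathbb E[\xi_i\min(p_j,\sigma_e)]. \tag{9}
$$

*Step 3: eliminating the price.* For $\theta\ge0$, define

$$
Y(\theta)=\sum_{e:\,\tau_e\ge1}y_e\,\mathbf 1\{\theta<\gamma w_e\}
+\sum_{e:\,\tau_e<1}r_e\,\xi_i\,\mathbf 1\{\theta<\sigma_e\}.
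$$

Since $qr_e\sigma_e=\gamma y_ew_e$, we have $\int_0^\infty\mathbb E[Y(\theta)]\,d\theta=\gamma\bar w$. Adding (8) and (9) over the edges gives

$$
\begin{aligned}
\mathbb E[p_j]+\sum_ey_ew_eK_e'
&\ge\gamma\bar w-\mathbb E\int_0^{p_j}\bigl(Y(\theta)-1\bigr)\,d\theta\\
&\ge\gamma\bar w-\int_0^\infty\mathbb E\bigl[(Y(\theta)-1)^+\bigr]\,d\theta.
\end{aligned}
$$

The last expression no longer involves $p_j$. The parameters are deterministic, the edges at $j$ lead to distinct servers, and their priorities sum to 1. Thus Lemma III.10 below applies to $Y(\theta)$ for each $\theta$, and the last integral is at most $\frac{1-q}{8}\gamma\bar w$. Together with (7), this bounds the left side of (6) from below by

$$
\frac{\gamma\bar w}{1+\eta}\Bigl(1-\frac{1-q}{8}\Bigr)=\Gamma\bar w. \qquad∎
$$

**Lemma III.10.** *Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $q\in[1/2,1)$. Let $d,y_1,\dots,y_n\ge0$ satisfy $d+\sum_ky_k\le1$, and put*

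$$
Y=d+\sum_k\frac{y_k}{q+y_k}\,\xi_k.
$$

*Then $\mathbb E[(Y-1)^+]\le\frac{1-q}{8}\,\mathbb E[Y]$.*

The proof is in the Appendix.

## IV. Conclusions

Against an oblivious adversary, OBRM with arbitrary weights admits a 2.96-competitive randomized algorithm. This is less than half the ratio of [1], and it is below the limit of all route-then-admit algorithms. When weights are at most half the capacity, a polynomial-time algorithm achieves $125/46$, which separates randomized from deterministic algorithms.

We do not claim that either constant is optimal. By the impossibility result of [2], the best ratio for unrestricted weights lies between $2.16$ and $2.96$. Closing this gap remains open, as does attaining a ratio below 3 for unrestricted weights in polynomial time.

## V. Appendix

### A. Proof of Lemma III.10

If all $y_k$ are zero, then $Y=d\le1$ and there is nothing to prove. Otherwise, discard the indices with $y_k=0$, and put

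$$
r_k=\frac{y_k}{q+y_k},\qquad m=d+\sum_ky_k\le1,\qquad \bar r=\frac1m\sum_ky_kr_k>0.
$$

*Mean and variance.* Since $qr_k=y_k(1-r_k)$, we have $\mathbb E[Y]=m(1-\bar r)$. The gap $g=1-\mathbb E[Y]$ therefore satisfies $g\ge\bar r>0$. Apply Jensen's inequality to the concave function $r(1-r)$, with weight $y_k/m$ at $r_k$ and weight $d/m$ at 0. This gives

$$
\operatorname{Var}Y=(1-q)\sum_ky_kr_k(1-r_k)\le(1-q)\,m\,\bar r(1-\bar r)\le(1-q)\,g\,\mathbb E[Y]. \tag{10}
$$

*The upper half of the variance.* Write $S=Y-\mathbb E[Y]=\sum_kZ_k$, where $Z_k=r_k(\xi_k-q)$. We claim that

$$
\mathbb E\bigl[(S^+)^2\bigr]\le\tfrac12\operatorname{Var}Y. \tag{11}
$$

Fix $k$, and let $s=r_k\sqrt{q(1-q)}$ be the standard deviation of $Z_k$. Since $q\ge1/2$, we have $Z_k\le r_k(1-q)\le s$. For every real $c$,

$$
\mathbb E\bigl[((Z_k+c)^+)^2\bigr]\le\tfrac12\bigl((c+s)^+\bigr)^2+\tfrac12\bigl((c-s)^+\bigr)^2. \tag{12}
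$$

To see this, consider three cases.

- If $c\le-s$, both sides vanish.
- If $c\ge s$, the right side equals $c^2+s^2=\mathbb E[(Z_k+c)^2]$.
- If $|c|<s$, then $(z+c)^+\le\frac{c+s}{2s}|z+s|$ for all $z\le s$. This holds on $[-s,s]$ by convexity, and below $-s$ because the left side is zero. Squaring and taking expectations gives the bound $(c+s)^2/2$.

By (12) and independence, replacing $Z_k$ with an independent variable that is uniform on $\{-s,s\}$ cannot decrease $\mathbb E[(S^+)^2]$. After doing this for every $k$, the sum is symmetric and has the same variance as before. This proves (11).

*Conclusion.* For every real $z$, we have $(z-g)^+\le(z^+)^2/(4g)$. By (10) and (11),

$$
\mathbb E[(Y-1)^+]=\mathbb E[(S-g)^+]\le\frac{\operatorname{Var}Y}{8g}\le\frac{1-q}{8}\,\mathbb E[Y]. \qquad∎
$$
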